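\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}

\title{Noisy GRPO by Concavity:\\ A Short Proof that Reward Noise Weakens the Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards (RLVR) depends on verifiers that
make mistakes. El Mansouri, Izzati, Seddik and Lahlou model these mistakes as
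random flips with rates $\rho^+$ and $\rho^-$. They prove that the success
probability of Group Relative Policy Optimization (GRPO) then evolves by an
explicit map lying strictly below the noiseless one. We prove this theorem in
full from one identity for relative entropy and one use of concavity. The noisy
mean reward is a convex combination of the clean mean, $1$ and $0$, with weight
$J=1-\rho^+-\rho^-$ on the clean mean. Noise therefore multiplies the signal by
$J$ and the variance by at least $J$, so it multiplies the normalized signal by
at most $\sqrt J$. This factor is sharp and quantifies the original inequality.
We also obtain the gradient theorem for noise-corrected GRPO without computing a
gradient, and we determine in which sense the noisy fixed point is worse when
there are several.
\end{abstract}

\section{Introduction}

Language models are often trained to reason by rewarding the answers that an
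automatic verifier accepts. A verifier can accept a wrong answer or reject a
right one, and it is natural to ask what these errors cost.

\citet{elmansouri2025}, referred to below as \emph{the source}, answer this for
GRPO with a Kullback--Leibler (KL) penalty. Their main theorem (Theorem~4.2
there) gives the recursion obeyed by the true success probability under noise,
and shows that the noisy map is strictly smaller than the clean map everywhere.
They infer that noise lowers the fixed point (Corollary~4.3). A companion result
(Theorem~5.4) compares the clean, noisy and corrected gradients.

We derive these results from one observation: \textbf{a noisy verifier reports
the truth with probability $J$, and otherwise ignores the response.} This gives
the mean of the noisy reward and a lower bound on its variance, which is all
that the proof needs to know about the noise.

\paragraph{Contributions.}
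\begin{itemize}
\item \textbf{A short proof of the main theorem}
(Theorem~\ref{thm:main}). It uses no auxiliary lemma, no first-order conditions
and no polynomial expansion. It also shows that noise weakens each update at
least as much as multiplying the KL coefficient by $1/\sqrt J$ would.
\item \textbf{A complete comparison of equilibria}
(Corollary~\ref{cor:fixed}). The source speaks of one fixed point for each map.
We prove its corollary in that case and extend it to several fixed points,
where an arbitrary pair need not be ordered.
\item \textbf{The gradient theorem by proportionality}
(Theorem~\ref{thm:grad}). All five surrogates involved are constant multiples of
one function.
\end{itemize}

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Note.} Appendix~\ref{app:proofs} contains
every proof. The main theorem rests on two standard facts: Jensen's inequality,
and $\KL(\pi\|\pi')\ge0$ with equality exactly when $\pi=\pi'$. No result of the
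source is assumed.}}
\end{center}

\section{Background}

\paragraph{GRPO and Dr.GRPO.}
GRPO \citep{shao2024} scores a response by its reward, minus the mean reward for
the prompt, divided by the standard deviation. Dr.GRPO \citep{liu2025} omits the
division. As in the source, we use population means and variances and no
clipping.

\paragraph{Relation to prior work.}
The noiseless recursion is due to \citet{mroueh2025}, who also writes it as a
shift of log-odds, determines where the map increases, and observes that it can
have several fixed points. The affine formula for the mean of a flipped label,
and the correction that inverts it, appear in \citet{natarajan2013}.
\citet{wang2020} apply them to reinforcement learning and \citet{cai2025} to
RLVR. \citet{rad2026} identify $J$ as Youden's index and show that the advantage
gap between right and wrong answers is $J$ divided by the noisy standard
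deviation. \citet{gupta2026} survey this literature and point out that centering
leaves only the factor $J$.

Our tools are classical. Reading flips as truthful answers mixed with forced
ones is the forced-response form of randomized response
\citep{warner1965,boruch1971}. Absorbing a reward into the KL term is the Gibbs
variational principle, used in the same way by \citet{rafailov2023}. Comparing
extreme fixed points follows \citet{milgrom1994}. To our knowledge, what is new
for this problem is the concavity argument with its factor $\sqrt J$, and the
comparison of limits in Corollary~\ref{cor:fixed}(b). The only earlier proof we
know of the whole theorem, including the strict inequality, is the source's.
Table~\ref{tab:compare} compares the two.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs. The map $F$ is defined in \eqref{eq:F}.}
\label{tab:compare}
\begin{tabular}{@{}p{0.13\linewidth}p{0.5\linewidth}p{0.29\linewidth}@{}}
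\toprule
\textbf{Claim} & \textbf{Source} & \textbf{Here}\\
\midrule
Recursion & Split the advantage into two weights, solve first-order conditions in
an auxiliary proposition, integrate, recombine the weights, and repeat with
noise & The identity \eqref{eq:gibbs}\\[3pt]
Comparison & Square and invert, expand $F(1-F)$ into three terms, subtract, and
check signs & The inequality \eqref{eq:jensen}\\[3pt]
Gradients & Four score-function computations & The proportionality
\eqref{eq:five}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries on the Noiseless Case}

The update below ranges over all policies, so maximizing its average over
prompts amounts to maximizing it for almost every prompt. We therefore fix a
prompt $q$ and omit it from the notation. A policy is then a distribution over
responses $o$, and $r^*(o)\in\{0,1\}$ is the true reward.

\begin{definition}[Success probability]
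For a policy $\pi$, put $p_\pi=\E_{o\sim\pi}[r^*(o)]$. We write $\pref$ for the
success probability of the reference policy $\piref$, and $p_k$ for that of
$\pi_k$.
\end{definition}

Fix a KL coefficient $\beta>0$ and a stabilizing constant $\varepsilon>0$, and
set
\[
v(p)=p(1-p)+\varepsilon,
\qquad
S(\lambda)=\frac{\pref\,e^{\lambda}}{\pref\,e^{\lambda}+1-\pref}.
\]
Thus $v(p)$ is the stabilized variance of a binary reward with mean $p$. We have
$S(0)=\pref$. If $0<\pref<1$, then $S$ is strictly increasing and
$S(\lambda)=\bigl(1+\frac{1-\pref}{\pref}e^{-\lambda}\bigr)^{-1}$, which is the
form used in the source. Noiseless GRPO starts at $\pi_0=\piref$ and iterates
\begin{equation}\label{eq:clean}
\pi_{k+1}=\arg\max_\pi
\left\{\frac{p_\pi-p_k}{\sqrt{v(p_k)}}-\beta\,\KL(\pi\|\piref)\right\}.
\end{equation}
The recursion of \citet{mroueh2025} reads
\[
p_{k+1}=h(p_k),\qquad h(p)=S\!\left(\frac{1}{\beta\sqrt{v(p)}}\right).
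\]
It is reproved below as the case $J=1$ of Theorem~\ref{thm:main}.

\section{Noisy GRPO}

\begin{definition}[Binary corruption]
The observed reward $\tilde r$ is obtained from $r^*(o)$ by turning a $0$ into a
$1$ with probability $\rho^+$, and a $1$ into a $0$ with probability $\rho^-$.
The rates may depend on the prompt. As in the source, we assume
$J:=1-\rho^+-\rho^->0$.
\end{definition}

\paragraph{The noise as a mixture.}
The same channel results if the verifier outputs $r^*(o)$ with probability $J$,
outputs $1$ with probability $\rho^+$, and outputs $0$ with probability
$\rho^-$, independently of $o$. Under a policy with success probability $p$, the
observed reward is therefore binary with mean
\begin{equation}\label{eq:F}
F(p)=J\cdot p+\rho^+\cdot1+\rho^-\cdot0 .
\end{equation}

\paragraph{The noisy objective.}
Noisy GRPO is \eqref{eq:clean} with $\tilde r$ in place of $r^*$. Starting at
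$\tilde\pi_0=\piref$, and writing $\tilde p_k$ for the \emph{true} success
probability of $\tilde\pi_k$, it iterates
\begin{equation}\label{eq:noisy}
\tilde\pi_{k+1}=\arg\max_\pi
\left\{\frac{F(p_\pi)-F(\tilde p_k)}{\sqrt{v(F(\tilde p_k))}}
-\beta\,\KL(\pi\|\piref)\right\}.
\end{equation}

\begin{theorem}[Noisy recursion]\label{thm:main}
The maximizer in \eqref{eq:noisy} exists and is unique, and
\[
\tilde p_{k+1}=\tilde h(\tilde p_k),\qquad
\tilde h(p)=S\!\left(\frac{1-\rho^+-\rho^-}
{\beta\sqrt{F(p)(1-F(p))+\varepsilon}}\right).
\]
If $J<1$ and $0<\pref<1$, then for every $p\in[0,1]$,
\begin{equation}\label{eq:chain}
\pref\;<\;\tilde h(p)\;\le\;
S\!\left(\frac{\sqrt J}{\beta\sqrt{v(p)}}\right)\;<\;h(p).
\end{equation}
\end{theorem}

The recursion and the inequality $\tilde h<h$ make up the source's Theorem~4.2.
The two conditions before \eqref{eq:chain} are implicit there, since
$\tilde h=h$ if either fails. The bound $\tilde h>\pref$ gives the source's
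Proposition~4.4, that every update improves on the reference policy. The third
term of \eqref{eq:chain} is an addition. It is the noiseless map with $\beta$
replaced by $\beta/\sqrt J$.

The proof uses only that $v$ is concave and positive. It therefore also covers
Dr.GRPO, where $v\equiv1$, and the variant that adds $\varepsilon$ to the
standard deviation, where $v(p)=(\sqrt{p(1-p)}+\varepsilon)^2$.

\begin{corollary}[Noise lowers the equilibrium]\label{cor:fixed}
Let $J<1$ and $0<\pref<1$.
\begin{enumerate}
\item[(a)] Both maps have fixed points. Each fixed point of $\tilde h$ is
strictly below some fixed point of $h$, and each fixed point of $h$ is strictly
above some fixed point of $\tilde h$. Hence
\[
p^*_{\mathrm{noisy}}<p^*_{\mathrm{noiseless}}
\]
holds for the smallest fixed points, for the largest ones, and for every pair as
soon as one of the maps has a unique fixed point.
\item[(b)] If both runs from $\piref$ converge, then
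$\lim_k\tilde p_k<\lim_kp_k$, however many fixed points there are.
\end{enumerate}
\end{corollary}

Part (a) contains the source's Corollary~4.3, whose wording presupposes
uniqueness. Some qualification is needed in both parts.
Appendix~\ref{app:examples} exhibits a noisy fixed point above a clean one, and
parameters for which neither run converges.

\section{Noise Correction}

The correction of \citet{natarajan2013} replaces $\tilde r$ by
$\hat r=(\tilde r-\rho^+)/J$. Let $\pi_k$ now be any current policy, and put
\[
\mu_k=F(p_k),\qquad \sigma_k=\sqrt{p_k(1-p_k)},\qquad
\tilde\sigma_k=\sqrt{\mu_k(1-\mu_k)} .
\]
Statements involving $\sigma_k$ or $\tilde\sigma_k$ assume that the denominators
in them are nonzero. With $\E_\pi$ denoting the mean over $o\sim\pi$ and the
noise, the source's five surrogates are
\begin{gather*}
L=\frac{\E_\pi[r^*]-p_k}{\sigma_k},\qquad
\tilde L=\frac{\E_\pi[\tilde r]-\mu_k}{\tilde\sigma_k},\qquad
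L^{\mathrm{Deb}}=\frac{\E_\pi[\hat r]-\E_{\pi_k}[\hat r]}{M_k},\\
L^{\mathrm{Dr}}=\E_\pi[r^*]-p_k,\qquad
\tilde L^{\mathrm{Dr}}=\E_\pi[\tilde r]-\mu_k .
\end{gather*}
Here $M_k>0$ is any normalizer that does not depend on $\pi$.

\begin{theorem}[Gradients]\label{thm:grad}
Let $\pi=\pi_\theta$ with $\theta\mapsto p_{\pi_\theta}$ differentiable, and hold
$\pi_k$ and $M_k$ fixed. With $\alpha_k=J\sigma_k/\tilde\sigma_k$,
\[
\nabla_\theta\tilde L=\alpha_k\nabla_\theta L,\qquad
\nabla_\theta\tilde L^{\mathrm{Dr}}=J\,\nabla_\theta L^{\mathrm{Dr}},\qquad
\nabla_\theta L^{\mathrm{Deb}}=\frac{1}{M_k}\nabla_\theta L^{\mathrm{Dr}}
=\frac{\sigma_k}{M_k}\nabla_\theta L .
\]
Moreover $\alpha_k\le\sqrt J$, and no smaller bound depending only on $J$ holds.
\end{theorem}

The source's Theorem~5.4 consists of these identities for $M_k=1$ and for
$M_k=\sqrt{Z_k}$, where $Z_k>0$ is its estimate of the clean variance, held fixed
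when differentiating.

The proof shows that each surrogate has the form $c\,(p_\pi-p_k)$. The source's
improvement bounds can then be stated together. We restore the prompt for this
purpose.

\begin{proposition}[Policy improvement]\label{prop:improve}
Let $\Delta(q)=p_\pi(q)-p_k(q)$, and let $c(q)$ be square integrable. Then
\[
\E_q[\Delta]\ge\E_q[c\Delta]-\sqrt{\E_q(c-1)^2}\,
\sqrt{\E_q\TV^2\bigl(\pi(\cdot\mid q),\pi_k(\cdot\mid q)\bigr)},
\]
where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.
\end{proposition}

Take $c=1/\sigma_k$, $J/\tilde\sigma_k$, $1/M_k$ or $J/(\hat JM_k)$, where
$\hat J$ is computed from estimated flip rates. This gives the source's
Theorems~3.2, 4.1, 5.2 and 5.5, with the constant $1$ in place of $2$. Apart from
the constant, the argument for this proposition is the source's, which credits
the noiseless bound to \citet{mroueh2025b}.

\section{Limitations and Future Work}

The original proofs are elementary. Our simplification removes their
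calculations and their auxiliary proposition, and there was no deep tool to
remove. We keep the source's idealizations: population statistics, exact
maximization, and errors that depend on a response only through its correctness.
We do not treat finite groups or revisit the source's estimators and experiments.
We also do not characterize the parameters for which the runs converge.

\section{Conclusion}

Flip noise multiplies the centered mean reward by $J$ and leaves at least a
fraction $J$ of the variance. With the Gibbs identity, these two facts give the
noisy recursion and its strict comparison with the clean one. The first fact
alone gives the gradient identities.

\section*{Impact Statement}

This note analyzes existing algorithms and introduces no new model or data.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:main}.}
For $p\in[0,1]$ put $\lambda=J/\bigl(\beta\sqrt{v(F(p))}\bigr)$, and let
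$\pi^\lambda=e^{\lambda r^*}\piref/C$, where $C=\pref e^\lambda+1-\pref$. This is
a policy with success probability $S(\lambda)$. Its log-density with respect to
$\piref$ is the bounded function $\lambda r^*-\log C$, so for every $\pi$,
\begin{equation}\label{eq:gibbs}
\lambda p_\pi-\KL(\pi\|\piref)=\log C-\KL(\pi\|\pi^\lambda).
\end{equation}
Since $F$ is affine with slope $J$, for $p=\tilde p_k$ the objective in
\eqref{eq:noisy} is $\beta$ times the left side, plus a constant. Its unique
maximizer is therefore $\pi^\lambda$, and
$\tilde p_{k+1}=S(\lambda)=\tilde h(\tilde p_k)$.

Since $v$ is concave and nonnegative and \eqref{eq:F} is a convex combination,
\begin{equation}\label{eq:jensen}
v(F(p))\ge J\,v(p)+\rho^+v(1)+\rho^-v(0)\ge J\,v(p).
\end{equation}
For $J<1$ this gives
$0<\lambda\le\sqrt J/\bigl(\beta\sqrt{v(p)}\bigr)<1/\bigl(\beta\sqrt{v(p)}\bigr)$.
Applying the strictly increasing function $S$ yields \eqref{eq:chain}. \qed

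\paragraph{Proof of Corollary~\ref{cor:fixed}.}
(a) Both maps are continuous from $[0,1]$ to $(0,1)$, so they lie above the
diagonal at $0$ and below it at $1$. By the intermediate value theorem they have
fixed points. If $\tilde h(x)=x$, then $h(x)>x$, so $h$ has a fixed point in
$(x,1)$. If $h(y)=y$, then $\tilde h(y)<y$, so $\tilde h$ has a fixed point in
$(0,y)$.

(b) Let $x=\lim\tilde p_k$ and $y=\lim p_k$. By continuity, $h(y)=y$ and
$h(x)>\tilde h(x)=x$. By its formula, $h$ decreases on $[0,\frac12]$ and
increases on $[\frac12,1]$.

If $x\le\frac12$, then $h(t)\ge h(x)>x\ge t$ for all $t\le x$, so $y>x$.

If $x>\frac12$, let $m=\sup_kp_k$. Since $h(p_k)\le m$ for all $k$, we have
$h(\pref)\le m$ and, by continuity, $h(m)\le m$. On any closed interval $h$ is
largest at an endpoint, so $\pref<\tilde h<h\le m$ on $[\pref,m]$. The noisy run
thus stays in this interval, and $x<h(x)\le m$. Hence $p_j>x$ for some $j$. As
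$h$ maps $[x,1]$ into $[h(x),1]\subset[x,1]$, we conclude that
$y\ge h(x)>x$. \qed

\paragraph{Proof of Theorem~\ref{thm:grad}.}
By \eqref{eq:F}, $\E_\pi[\tilde r]=Jp_\pi+\rho^+$, and so $\E_\pi[\hat r]=p_\pi$.
Therefore
\begin{equation}\label{eq:five}
\bigl(L,\ \tilde L,\ L^{\mathrm{Dr}},\ \tilde L^{\mathrm{Dr}},\
L^{\mathrm{Deb}}\bigr)
=\Bigl(\frac1{\sigma_k},\ \frac J{\tilde\sigma_k},\ 1,\ J,\
\frac1{M_k}\Bigr)\,(p_\pi-p_k).
\end{equation}
The claimed identities thus hold between the surrogates themselves, and hence
between their gradients.

Inequality \eqref{eq:jensen} with $\varepsilon=0$ reads
$\tilde\sigma_k^2\ge J\sigma_k^2$, that is, $\alpha_k\le\sqrt J$. If $\rho^+=0$,
then $\alpha_k^2=J(1-p_k)/(1-Jp_k)$, which tends to $J$ as $p_k\to0$. \qed

\paragraph{Proof of Proposition~\ref{prop:improve}.}
The number $\Delta(q)$ is the difference between the probabilities that the two
policies give to the event $\{r^*=1\}$, so $|\Delta|\le\TV$. Apply the
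Cauchy--Schwarz inequality to
$\E_q[c\Delta]-\E_q[\Delta]=\E_q[(c-1)\Delta]$. \qed

\section{Two Examples}\label{app:examples}

These examples explain the form of Corollary~\ref{cor:fixed}. No proof above
depends on them.

\paragraph{A noisy fixed point above a clean one.}
Take $\pref=\frac12$, $\beta=5$, $\varepsilon=10^{-4}$, $\rho^+=0.1$ and
$\rho^-=0$. Since $v(\frac34)>0.4^2$,
\[
h(\tfrac34)<S(\tfrac12)<S(\log3)=\tfrac34,
\]
so $h$ has a fixed point below $\frac34$. Since
$v(F(0.9999))<1.9\cdot10^{-4}<0.015^2$,
\[
\tilde h(0.9999)>S(12)>S(\log9999)=0.9999,
\]
so $\tilde h$ has a fixed point above $0.9999$.

\paragraph{Runs that do not converge.}
Take $\pref=10^{-6}$, $\beta=100$, $\varepsilon=10^{-8}$, $\rho^+=0$ and
$\rho^-=0.1$. Let $A=[10^{-6},2\cdot10^{-6}]$ and $B=[4\cdot10^{-4},\frac12]$.
For $p\in A$ we have $v(p)>0.001^2$ and $v(F(p))<0.0015^2$, so
\[
4\cdot10^{-4}<S(6)<\tilde h(p)<h(p)<S(10)<\tfrac12 .
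\]
For $p\in B$ we have $v(p)>0.019^2$, so
\[
\pref<\tilde h(p)<h(p)<S(1/1.9)<S(\log2)<2\pref .
\]
Both maps send $A$ into $B$ and $B$ into $A$. Both runs start in $A$, so they
alternate forever between two disjoint closed intervals.

\end{document}
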